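\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PNP}{\mathbf{P}^{\mathbf{NP}}}
\newcommand{\FPNP}{\mathbf{FP}^{\mathbf{NP}}}
\newcommand{\Sig}{\mathbf{\Sigma}_2^p}
\newcommand{\wit}{\mathrm{wit}}

\begin{document}

\title{On the Computational Cost of Individual Stability in Hedonic Games with Common Ranking Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a hedonic game with common ranking property (HGCRP), all members of a coalition receive the same utility. Caskurlu and Kizilkaya \cite{ck} showed that such a game always has a partition that is Pareto optimal, core stable and individually stable. Finding one is $\NP$-hard, because Pareto optimality alone is. We ask whether stability adds anything to this cost when the game is given as a list of its individually rational coalitions.

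Core stability adds nothing: logarithmically many calls to a SAT solver yield a Pareto optimal and core stable partition. In contrast, finding a Pareto optimal and individually stable partition is $\FPNP$-complete, even for coalitions of size at most $3$. With $d\ge2$ utility values and coalitions of size at most $k\ge3$, all three properties can be achieved with $(d-2)\log_2(k+1)$ calls plus logarithmically many, and a reduction matches this bound up to an additive constant per utility value.

Deciding whether a partition with all three properties can reach a given welfare is $\Sig$-complete, already for $k=d=3$. For $k=2$, one can find in polynomial time a partition with all three properties whose welfare is within a factor $3/2$ of every core stable partition. This factor is optimal under the Unique Games Conjecture, unless $\mathbf{P}=\NP$.
\end{abstract}

\section{Introduction}

A \textit{hedonic game} asks for a partition of agents into coalitions, where each agent cares only about the members of her own coalition \cite{dreze,bj}. If those members always receive the same utility, as in a partnership that divides its profit equally, the game has the \textit{common ranking property}. Farrell and Scotchmer \cite{fs} introduced these games, which we abbreviate as HGCRP.

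Three requirements on a partition are standard. It is \textit{core stable} if no group can make all of its members better off by breaking away. It is \textit{individually stable} if no agent can gain by moving to a coalition whose members do not lose from her arrival. It is \textit{Pareto optimal} if no other partition helps someone and harms no one.

Caskurlu and Kizilkaya \cite{ck} proved that in HGCRP the three requirements can always be met together. We call a partition that meets them \textit{ideal}. For games given as lists of individually rational coalitions \cite{ballester}, they showed that a greedy algorithm achieves the two stability requirements in polynomial time. They also showed that finding an ideal partition is tractable for coalitions of size at most $2$, and $\NP$-hard for size at most $3$. Their hardness proof applies a criterion of Aziz, Brandt and Harrenstein \cite{abh}, and uses only Pareto optimality.

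These results suggest that efficiency is the expensive requirement and that stability comes for free. We show that this is true of core stability and false of individual stability.

Hardness beyond $\NP$ is known for several existence questions in succinctly represented hedonic games. Examples are the existence of a core stable partition \cite{peters} and of an envy-free Pareto optimal partition \cite{abs} under additively separable preferences. In our setting the coalitions are listed explicitly, a solution always exists, and stability is easy both to check and to achieve. To our knowledge, $\NP$-hardness was the strongest lower bound known for it.

\medskip\noindent\textbf{Our Contributions}\medskip

We measure the difficulty of an $\NP$-hard search problem by the number of calls that a polynomial time algorithm makes to a SAT solver, in the manner of Krentel \cite{krentel}. Below, $m$ is the input length, $n$ is the number of agents, $k$ bounds the coalition sizes, and $d$ bounds the number of distinct utility values. Logarithms are binary.

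\medskip\noindent\textbf{RQ1.} \textit{Does stability make Pareto optimality harder to achieve?}\medskip

A Pareto optimal and core stable partition can be found with $O(\log m)$ calls, and this problem is equivalent to finding a Pareto optimal partition. Finding a Pareto optimal and individually stable partition, or an ideal one, is $\FPNP$-complete even for $k=3$ (Corollary~\ref{cor:complete}). So individual stability makes the problem strictly harder, unless $\PNP=\PNP[\log]$.

\medskip\noindent\textbf{RQ2.} \textit{Which features of the game determine the extra cost?}\medskip

An ideal partition can be found with $(d-2)\log(k+1)+O(\log m)$ calls (Theorem~\ref{thm:upper}). Conversely, for $k\ge3$, every search problem solvable with $(d-2)(\log k-2)+O(\log m)$ calls reduces to instances with these parameters (Corollary~\ref{cor:param}). In this sense, each utility value after the second costs $\log k$ calls, up to an additive constant.

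\medskip\noindent\textbf{RQ3.} \textit{How hard is it to select the ideal partition of highest welfare?}\medskip

The decision version is $\Sig$-complete for $k=d=3$. It falls into $\NP$ if either parameter is lowered, or if Pareto optimality or individual stability is dropped (Theorem~\ref{thm:sigma}). Every ideal partition is within a factor $k$ of the best one, and for fixed $k\ge3$ the factor $k-1-\varepsilon$ is already $\Sig$-hard (Theorem~\ref{thm:gap}).

\medskip\noindent\textbf{RQ4.} \textit{How well can we select when agents only form pairs?}\medskip

For $k=2$ we find, in polynomial time, an ideal partition whose welfare is within $3/2$ of every core stable partition (Theorem~\ref{thm:pairs}). Any smaller constant is $\NP$-hard under the Unique Games Conjecture (Theorem~\ref{thm:ugc}). A special case is the maximum weight greedy matching problem of Deligkas, Mertzios and Spirakis \cite{dms}, who proved it $\mathbf{APX}$-complete and noted the factor $2$ for general graphs. Our two theorems determine its approximation threshold under that conjecture.

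\section{Notation and Preliminaries}

An HGCRP instance consists of a set $N$ of $n$ agents and a list of coalitions $S\subseteq N$ with nonnegative rational utilities $U(S)$. The list contains exactly the \textit{individually rational} coalitions, that is, those with $U(S)\ge U(\{i\})$ for all $i\in S$. In particular, it contains all singletons. The parameters $k$ and $d\ge2$ refer to listed coalitions.

A \textit{partition} always means a partition of $N$ into listed coalitions. We write $\pi(i)$ for the coalition of agent $i$ in $\pi$, and $u_i(\pi)=U(\pi(i))$ for her utility. The \textit{welfare} of $\pi$ is $W(\pi)=\sum_i u_i(\pi)$. A partition $\pi$ is
\begin{itemize}
\item \textit{core stable} if no listed $S$ \textit{blocks} it, where blocking means that $U(S)>u_i(\pi)$ for all $i\in S$;
\item \textit{individually stable} if there are no $S\in\pi$ and $i\notin S$ such that $S\cup\{i\}$ is listed, $U(S\cup\{i\})\ge U(S)$, and $U(S\cup\{i\})>u_i(\pi)$;
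\item \textit{Pareto optimal} if no partition $\pi'$ has $u_i(\pi')\ge u_i(\pi)$ for all $i$, with some inequality strict.
\end{itemize}
Unlisted coalitions can be ignored in these definitions. Each of them has a member who would be worse off there than alone, and hence worse off than in $\pi$.

A Pareto improvement preserves core stability. The next example shows that it need not preserve individual stability.

\begin{example}
Let $N=\{1,\dots,6\}$. The coalitions $\{1,2\}$, $\{1,3\}$, $\{2,4\}$ and $\{2,4,5\}$ have utility $3$, the coalition $\{5,6\}$ has utility $2$, and singletons have utility $1$. The partition $\{\{1,2\},\{3\},\{4\},\{5,6\}\}$ is core stable and individually stable. Its only Pareto improvement is $\{\{1,3\},\{2,4\},\{5,6\}\}$. There, agent $5$ can join $\{2,4\}$, which leaves agent $6$ alone.
\end{example}

A \textit{call} submits a Boolean formula, and receives either an arbitrary satisfying assignment or the answer that none exists. The class $\FPNP[\wit,q]$ consists of the search problems solvable in polynomial time with at most $q=q(m)$ calls; see \cite{jm}. With no bound on the number of calls we obtain $\FPNP$. The class $\PNP[\log]$ consists of the languages decidable in polynomial time with $O(\log m)$ yes/no queries to SAT.

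A \textit{reduction} between search problems maps an instance $I$ to an instance $I'$, and then maps any solution of $I'$ to a solution of $I$, both in polynomial time. Bounds such as $q(m)$ are assumed to be polynomially bounded and computable in time polynomial in $m$. We use the following problem.

\medskip
MAX-VALUE = \textit{``Given a circuit computing a function $f$ from bit strings of a fixed length to $\{0,\dots,K-1\}$, return an input that maximizes $f$.''}
\medskip

The next lemma is essentially due to Krentel \cite{krentel}.

\begin{lemma}\label{lem:krentel}
MAX-VALUE can be solved with $\lceil\log K\rceil$ calls. Every problem in $\FPNP[\wit,q]$ reduces to MAX-VALUE with $K=2^q$.
\end{lemma}

\begin{proof}
The first claim is binary search. For the second, clock the given algorithm so that it respects its bounds on time and calls whatever answers it receives. Let $x$ encode $q$ candidate assignments. Simulate the algorithm, answering call $j$ with candidate $j$ if that candidate satisfies the formula, and with ``unsatisfiable'' otherwise. Let the $j$th most significant bit of $f(x)$ be $1$ exactly when call $j$ is made and is answered with an assignment.

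If some answer is wrong, replacing its candidate by a satisfying assignment increases $f$. Hence a maximizer describes a legal run, and that run outputs a solution.
\end{proof}

\section{Finding Ideal Partitions with Few Calls}

We begin with the upper bounds. Part (a) below is the usual way to find a maximal solution with few calls \cite{ct}. Part (b) replaces the lexicographic potential of \cite{ck} with a potential of smaller range.

Let $\beta_1<\beta_2<\cdots$ be the utility values of the instance. Define
\[
\omega(\beta_1)=0,\qquad \omega(\beta_r)=(k+1)^{r-2}\ \ (r\ge2),\qquad \Phi(\pi)=\sum_{i\in N}\omega(u_i(\pi)).
\]
These weights satisfy
\begin{equation}\label{eq:weights}
\omega(\beta)>k\,\omega(\beta')\quad\text{whenever }\beta>\beta'.
\end{equation}

\begin{theorem}\label{thm:upper}
(a) A Pareto optimal and core stable partition can be found with $O(\log m)$ calls.

(b) Every maximizer of $\Phi$ is ideal. Hence an ideal partition can be found with at most $(d-2)\log(k+1)+\log n+1$ calls.

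(c) If $d=2$, every Pareto optimal partition is ideal.
\end{theorem}

\begin{proof}
(a) Compute a core stable partition $\pi_0$ by repeatedly forming a best coalition among the remaining agents \cite{fs}. Give $\beta_r$ the rank $r$. Among the partitions in which nobody is worse off than in $\pi_0$, find one that maximizes the sum of the ranks of the agents' utilities. This sum is at most $nd$, so $O(\log m)$ calls suffice. The result is Pareto optimal, and any coalition blocking it would also block $\pi_0$.

(b) A maximizer of $\Phi$ is Pareto optimal because $\omega$ is strictly increasing. Suppose that a partition $\pi$ violates one of the two stability requirements. Then some listed coalition $T$ is a disjoint union $S\cup D$ such that
\begin{itemize}
\item $D\neq\emptyset$, and $U(T)>u_i(\pi)$ for all $i\in D$;
\item either $S=\emptyset$, or $S\in\pi$ and $U(T)\ge U(S)$.
\end{itemize}
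Form $T$, and leave alone the remaining members of the coalitions that meet $D$. By \eqref{eq:weights}, those coalitions contributed at most
\[
\sum_{i\in D}k\,\omega(u_i(\pi))<|D|\,\omega(U(T))
\]
to $\Phi$. The agents of $D$ now contribute the right-hand side, and the agents of $S$ do not lose. So $\Phi$ increases, and $\pi$ is not a maximizer. The bound on the calls follows from Lemma~\ref{lem:krentel} and $0\le\Phi\le n(k+1)^{d-2}$.

(c) If $d=2$, the coalitions that meet $D$ have the lowest utility. The change made in (b) is then a Pareto improvement.
\end{proof}

\section{Pareto Optimal and Individually Stable Partitions}

In this section we prove the matching hardness result. For $k\ge3$ and $d\ge2$, let
\[
\gamma(k,d)=\max\Big\{\big\lfloor (k-1)/2\big\rfloor^{\,d-2},\ (k-1)^{\lfloor (d-2)/3\rfloor}\Big\}.
\]

\begin{theorem}\label{thm:lower}
Let $k\ge3$, $d\ge2$ and $A\ge2$ be integers, and let a MAX-VALUE instance with $K\le A\,\gamma(k,d)$ be given. In time polynomial in its size and in $A$, $k$ and $d$, one can construct an HGCRP instance with the following properties.
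\begin{itemize}
\item Its listed coalitions have size at most $k$ and utilities in $\{1,\dots,d\}$.
\item From any Pareto optimal and individually stable partition, a maximizer can be recovered in polynomial time.
\end{itemize}
\end{theorem}

The construction has two components, which we call tests and inverters. In a test, Pareto optimality forces a group of agents to satisfy a formula whenever this is possible. Individual stability then draws further agents into their coalitions. The absence of those agents from coalitions of lower utility changes the formulas that later tests must satisfy.

\subsection*{Tests}

A CNF formula is \textit{normal} if each variable has exactly two positive occurrences, numbered $1$ and $2$, and exactly one negative occurrence, numbered $3$. A standard transformation \cite{tovey} makes any formula normal. Replace the occurrences of each variable by fresh copies, tie the copies together by a cycle of implications, and negate copies where necessary. The satisfying assignments of the two formulas correspond to each other, also after any set of the original clauses is deleted.

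A \textit{test} is specified by a normal formula, a \textit{level} $\lambda>1$ and a \textit{fan-out} $\ell\ge0$. It involves four kinds of agents.
\begin{itemize}
\item The \textit{needy} agents are $a_v,b_v,c_v$ for each variable $v$, and $z_C$ for each clause $C$. Alone, they have utility $1$.
\item The \textit{spare} agents are $s_v^1,s_v^2,s_v^3$ for each variable $v$.
\item Each clause $C$ has \textit{messengers} $w_C^1,\dots,w_C^\ell$.
\item Each clause $C$ has a possibly empty set $Y_C$ of \textit{waivers}. These sets are disjoint.
\end{itemize}
The following \textit{test coalitions} all have utility $\lambda$:
\begin{itemize}
\item the singletons of spare agents and waivers;
\item for each variable $v$, the coalitions
\[
P_v^1=\{a_v,b_v\},\quad P_v^2=\{c_v,s_v^3\},\quad P_v^3=\{b_v,c_v\},\quad T_v=\{a_v,s_v^1,s_v^2\};
\]
\item the pair $\{z_C,s_v^j\}$ if occurrence $j$ of $v$ lies in $C$, and the pair $\{z_C,y\}$ for each $y\in Y_C$;
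\item the coalition $H\cup\{w_C^1,\dots,w_C^i\}$ for each $1\le i\le\ell$ and each \textit{host} $H$ of $C$.
\end{itemize}
Here the hosts of $C$ are the pairs $P_v^j$ such that occurrence $j$ of $v$ lies in $C$, together with the pairs $\{z_C,y\}$ for $y\in Y_C$. Each host belongs to exactly one clause. We say that a host is \textit{formed} in $\pi$ if it is a coalition of $\pi$, with or without messengers attached. Test coalitions have size at most $\max\{3,\ell+2\}$.

A test may be part of a larger instance, subject to two conditions. Needy and spare agents belong to no further coalitions. Every further coalition containing a messenger, including her singleton, has utility less than $\lambda$.

Given a partition $\pi$, a waiver is \textit{busy} if her coalition is not a coalition of this test. A clause $C$ is \textit{active} if all agents of $Y_C$ are busy, which holds in particular if $Y_C=\emptyset$. The assignment $\alpha_\pi$ makes $v$ false if $b_v$ and $c_v$ share a coalition, and true otherwise.

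\begin{lemma}\label{lem:test}
The following hold for every partition $\pi$.
\begin{enumerate}
\item[(i)] If all needy agents have utility $\lambda$, then $\alpha_\pi$ satisfies the active clauses, and every clause has a formed host.
\item[(ii)] If $\ell\ge1$ and the active clauses are unsatisfiable, then there is a clause none of whose messengers has utility $\lambda$.
\item[(iii)] If the active clauses are satisfiable, and $\pi$ is Pareto optimal and individually stable, then all needy agents and all messengers have utility $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $b_v$ is not alone, either $P_v^1$ or $P_v^3$ is formed. In the first case $v$ is true, and $c_v$ must be in $P_v^2$, which uses $s_v^3$. In the second case $v$ is false, and $a_v$ must be in $T_v$, which uses $s_v^1$ and $s_v^2$.

Thus, if $z_C$ is paired with $s_v^j$, then occurrence $j$ of $v$ is a true literal and the host $P_v^j$ is formed. Otherwise $z_C$ is with a waiver $y$. Then $C$ is not active, and the host $\{z_C,y\}$ is formed.

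(ii) Suppose that every clause has a messenger of utility $\lambda$. Then every clause has a formed host, and for an active clause this host is some $P_v^j$. If $j=3$, then $v$ is false. If $j\in\{1,2\}$, then $b_v$ and $c_v$ are apart and $v$ is true. So $\alpha_\pi$ satisfies the active clauses.

(iii) For each clause $C$, the messengers of utility $\lambda$ form an initial segment $w_C^1,\dots,w_C^{i_C}$, where $i_C\ge0$, and they share a coalition. Let $Z$ consist of these messengers, the needy and spare agents, and the waivers that are not busy. Then $Z$ is a union of coalitions of $\pi$, each of utility at most $\lambda$.

Take an assignment satisfying the active clauses, and rearrange $Z$ as follows. We call this the \textit{canonical arrangement}.
\begin{itemize}
\item For each true variable $v$, form $P_v^1$ and $P_v^2$. For each false variable $v$, form $P_v^3$ and $T_v$.
\item For each active clause $C$, choose a true literal in it, say occurrence $j$ of $v$. Pair $z_C$ with $s_v^j$, and attach $w_C^1,\dots,w_C^{i_C}$ to $P_v^j$.
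\item For each other clause $C$, pair $z_C$ with a waiver that is not busy, and attach $w_C^1,\dots,w_C^{i_C}$ to this pair.
\item Leave the remaining spare agents and waivers of $Z$ alone.
\end{itemize}
This gives every agent of $Z$ utility $\lambda$ and affects nobody else. By Pareto optimality, all needy agents already have utility $\lambda$ in $\pi$.

Now suppose that $i_C<\ell$ for some clause $C$. If $i_C\ge1$, then $w_C^{i_C+1}$ can join the coalition of $w_C^1$. If $i_C=0$, then by (i) some host of $C$ is itself a coalition of $\pi$, and $w_C^1$ can join it. In both cases the mover gains and the coalition keeps utility $\lambda$. This contradicts individual stability.
\end{proof}

\subsection*{Networks}

An \textit{inverter} of level $\lambda$ and fan-out $\ell$ has a set $Y$ of waivers and has messengers $w^1,\dots,w^\ell$. Its coalitions are $\{y,w^1,\dots,w^i\}$ for $y\in Y$ and $0\le i\le\ell$. They have utility $\lambda$ and size at most $\ell+1$. As before, a waiver is busy if her coalition is not one of these.

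A \textit{network} is a directed graph whose nodes are tests and inverters, and whose arcs lead from higher levels to strictly lower levels. The fan-out of a node is its out-degree. An inverter has exactly one incoming arc. The incoming arcs of a test are assigned to distinct clauses.

A network defines an HGCRP instance as follows. The \textit{bundle} of the $i$th arc leaving a node is the set of messengers of that node with superscript $i$. These same agents are the waivers at the head of the arc. They form the set $Y$ if the head is an inverter, and the set $Y_C$ if the arc is assigned to a clause $C$. A clause without an arc has no waivers.

In particular, the singleton utility of a messenger is the level of the head of her arc. All coalitions described so far are therefore individually rational, and the two conditions on tests hold. All other coalitions have utility $0$ and are unlisted. An agent of a bundle is busy at the head of the arc exactly when her utility is the level of its tail.

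We label the nodes \textit{on} or \textit{off} in order of decreasing level. An inverter is on if its predecessor is off. The \textit{required} clauses of a test are those that have no arc and those whose arc comes from a node that is on. A test is on if its required clauses are satisfiable.

\begin{lemma}\label{lem:network}
Let $\pi$ be a Pareto optimal and individually stable partition of a network. For every test that is on, its assignment $\alpha_\pi$ satisfies its required clauses.
\end{lemma}

\begin{proof}
We show, by induction in order of decreasing level, that all agents of a bundle are busy if and only if the tail of its arc is on.

Consider an inverter of level $\lambda$. If its predecessor is on, all its waivers are busy, so none of its messengers has utility $\lambda$. Otherwise some waiver is not busy, so $\pi$ contains a coalition $\{y,w^1,\dots,w^i\}$. Take one with $i$ as large as possible. Individual stability gives $i=\ell$, so all messengers have utility $\lambda$.

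Consider a test of level $\lambda$. By induction, its active clauses are its required clauses. If it is off, Lemma~\ref{lem:test}(ii) shows that each outgoing bundle contains an agent who is not busy. If it is on, Lemma~\ref{lem:test}(iii) shows that all its messengers and needy agents have utility $\lambda$. This completes the induction, and Lemma~\ref{lem:test}(i) gives the claim about $\alpha_\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $(\sigma,B)$ to be $(1,\lfloor(k-1)/2\rfloor)$ or $(3,k-1)$, according to which term attains $\gamma(k,d)$. Put $R=1+\lfloor(d-2)/\sigma\rfloor$, so that $K\le AB^{R-1}$. Write $f(x)$ in mixed radix, with leading digit $f_1(x)\in\{0,\dots,A-1\}$ and further digits $f_2(x),\dots,f_R(x)\in\{0,\dots,B-1\}$.

There is one test $t=(r,j)$ for each $r\le R$ and each positive value $j$ in the range of digit $r$. We say that it belongs to \textit{round} $r$. Using one variable per gate, construct a CNF formula $\Gamma$ whose satisfying assignments correspond to the inputs $x$, and in which a variable $\theta_t$ is true exactly when $f_r(x)\ge j$. The formula of test $t$ is the normal form of
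\[
\Gamma\ \wedge\ \theta_t\ \wedge\bigwedge_{s\text{ in an earlier round}}\theta_s .
\]

Place the tests of round $r$ at \textit{depth} $\sigma(r-1)$. From each test $s$, start a path of inverters $s=s^0\to s^1\to s^2\to\cdots$ at consecutive depths, ending at depth $d-2$. A node at depth $\delta$ has level $d-\delta$, so all utilities lie in $\{1,\dots,d\}$.

Suppose that a test $t$ lies $\Delta\ge1$ steps deeper than a test $s$. Let $i$ be the largest even integer less than $\Delta$. Add an arc from $s^i$ to $t$, and assign it to the clause $\theta_s$. Since $i$ is even, this clause is required exactly when $s$ is on. The resulting instance has polynomial size.

\smallskip\noindent\textit{Coalition sizes.} The arcs leaving $s^i$ go to $s^{i+1}$ and to tests with $\Delta\in\{i+1,i+2\}$. These tests are not in round $1$, so there are $B-1$ of them per round. If $\sigma=1$, every fan-out is at most $2B-1$, and coalitions have size at most $2B+1\le k$. If $\sigma=3$, then $\Delta$ is a multiple of $3$. Tests then have fan-out at most $1$ and inverters have fan-out at most $B$, so coalitions have size at most $\max\{3,B+1\}=k$.

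\smallskip\noindent\textit{Correctness.} Let $\mu_1,\dots,\mu_R$ be the digits of $\max f$. We claim that test $(r,j)$ is on if and only if $j\le\mu_r$. Assume this for all rounds before $r$. The required clauses of test $(r,j)$ then say that
\[
f_{r'}(x)\ge\mu_{r'}\ \text{ for all } r'<r,\qquad\text{and}\qquad f_r(x)\ge j.
\]
By maximality, the first group of inequalities can hold only with equality. The largest value of $f_r(x)$ subject to them is $\mu_r$, which proves the claim.

If $\max f=0$, every input is a maximizer. Otherwise, let $r$ be the last round with $\mu_r>0$. Test $(r,\mu_r)$ is on, so by Lemma~\ref{lem:network} its assignment encodes an input $x$ with $f(x)\ge\max f$. It therefore suffices to read an input from the assignment of every test, and to return the best of these inputs.
\end{proof}

Since $\lfloor(k-1)/2\rfloor\ge k/4$ for $k\ge3$, Lemma~\ref{lem:krentel} and Theorem~\ref{thm:lower}, with $A$ polynomial in $m$, give the following counterpart of Theorem~\ref{thm:upper}(b).

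\begin{corollary}\label{cor:param}
Let $k=k(m)\ge3$ and $d=d(m)\ge2$. Suppose that a search problem can be solved in polynomial time with
\[
\max\big\{(d-2)(\log k-2),\ \lfloor(d-2)/3\rfloor\log(k-1)\big\}+O(\log m)
\]
calls on inputs of length $m$. Then it reduces to finding a Pareto optimal and individually stable partition, and hence to finding an ideal partition, in an instance with coalitions of size at most $k$ and at most $d$ utility values.
\end{corollary}

\begin{corollary}\label{cor:complete}
The following hold for HGCRP, and also for its restriction to coalitions of size at most $3$.
\begin{enumerate}
\item[(a)] Finding a Pareto optimal partition, with or without core stability, is complete for $\FPNP[\wit,O(\log m)]$.
\item[(b)] Finding a Pareto optimal and individually stable partition, with or without core stability, is complete for $\FPNP$.
\item[(c)] The problems in (b) do not reduce to those in (a), unless $\PNP=\PNP[\log]$.
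\end{enumerate}
\end{corollary}

\begin{proof}
Membership follows from Theorem~\ref{thm:upper}. For hardness in (a), use Corollary~\ref{cor:param} with $k=3$ and $d=2$, together with Theorem~\ref{thm:upper}(c). For hardness in (b), use $k=3$ and $d=3q+2$, where $q$ is the number of calls to be simulated.

A reduction as in (c) would allow every language in $\PNP$ to be decided with $O(\log m)$ calls. By Lemma~\ref{lem:krentel}, membership in the language could then be read from any maximizer of a function with polynomial range. Its maximum can be found with $O(\log m)$ yes/no queries. One more query determines whether some maximizer leads to acceptance.
\end{proof}

\section{Selecting the Best Ideal Partition}

Let $W^\circ$ be the highest welfare of an ideal partition. We show that individual stability also raises the complexity of determining $W^\circ$. Both theorems of this section use one construction.

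Deciding whether $\exists x\in\{0,1\}^p\ \forall x'\colon \Xi(x,x')=0$ for a circuit $\Xi$ is $\Sig$-complete \cite{stockmeyer}. Given such a sentence, fix $k\ge3$, an odd integer $h\ge1$, and $\lambda\ge h+2$. The instance has three parts.
\begin{itemize}
\item There is one test, of level $\lambda$ and fan-out $1$. Its formula is the normal form of the following clauses: the gate clauses of $\Xi$, a unit clause $C^*$ stating that the output is $1$, and a unit clause stating $x_i=b$ for each $i\le p$ and $b\in\{0,1\}$. The clause $x_i=b$ has a single waiver $y_{i,b}$. The other clauses have none.
\item For each $i\le p$ there is an agent $e_i$, and there are two \textit{locks} $l_{i,0},l_{i,1}$. The triples $E_{i,b}=\{e_i,l_{i,b},y_{i,b}\}$ have utility $\lambda$.
\item The messenger $w^*$ of $C^*$ is the root of a complete $(k-1)$-ary tree of height $h$, whose other nodes are new agents. An inner node $v$ at depth $\delta$ forms a \textit{family} $Q_v$ with its children. This family has utility $\lambda-1-\delta$.
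\end{itemize}
Singletons whose utility has not been specified have utility $1$, and nothing else is listed. Write $z^*$ for $z_{C^*}$.

\begin{lemma}\label{lem:select}
(a) If the sentence is true, there is an ideal partition in which all families at even depths are formed, $z^*$ and exactly $p$ locks are alone, and all other agents outside the tree have utility $\lambda$.

(b) If the sentence is false, all leaves of the tree are alone in every ideal partition.
\end{lemma}

\begin{proof}
(a) Let $x$ witness the sentence. Form the triples $E_{i,x_i}$ and the families at even depths. These families partition the tree, since $h$ is odd. The active clauses are now unsatisfiable, but evaluating $\Xi$ at any $(x,x')$ gives an assignment that satisfies all of them except $C^*$. Use its canonical arrangement for all variables and all clauses other than $C^*$, with the messengers of those clauses attached. Leave $z^*$ and the unused locks alone.

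\textit{Pareto optimality.} Consider a partition in which nobody is worse off. It keeps each chosen triple, because of its lock. It keeps each chosen family, because the children in it have no other coalition that is as good. So the active clauses are unchanged, and only $z^*$ could be better off. But then all needy agents would have utility $\lambda$, contradicting Lemma~\ref{lem:test}(i).

\textit{Core stability.} Every test coalition and every triple $E_{i,b}$ contains an agent who already has the maximum utility $\lambda$. The families at even depths are formed. If $v$ has odd depth, then $v$ prefers her current coalition to $Q_v$.

\textit{Individual stability.} Removing one agent from a family or from a triple $E_{i,b}$ gives an unlisted coalition. So a deviation must create a test coalition, and the mover must be $z^*$ or $w^*$. She would join $\{s_v^j\}$ or $P_v^j$, respectively, where occurrence $j$ of $v$ is the literal of $C^*$. That literal is false, so $s_v^j$ is not alone and $P_v^j$ is not formed.

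(b) In any partition, at most one of $E_{i,0}$ and $E_{i,1}$ is formed. Hence the active clauses of the form $x_i=b$ are consistent. Since the sentence is false, all active clauses can be satisfied together. By Lemma~\ref{lem:test}(iii), $w^*$ has utility $\lambda$ in an ideal partition, so her family is not formed.

Now let $v$ be a node at odd depth whose parent's family is not formed. If $v$ is a leaf, she is alone. Otherwise $Q_v$ is formed, since it would block if it were not. Then the families of the children of $v$ are not formed. The claim follows by induction on the depth.
\end{proof}

\begin{theorem}\label{thm:sigma}
Deciding whether some ideal partition has welfare at least a given number is $\Sig$-complete, even for $k=3$ and utilities in $\{1,4,5\}$. The problem is in $\NP$ if $k\le2$, if $d=2$, or if either Pareto optimality or individual stability is dropped from the requirements.
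\end{theorem}

\begin{proof}
For membership, guess the partition. Stability and welfare can be checked in polynomial time, and Pareto optimality is a $\mathbf{coNP}$ condition.

For hardness, take $k=3$, $h=1$ and $\lambda=5$. If the sentence is true, Lemma~\ref{lem:select}(a) gives $W^\circ\ge5n-4(p+1)-3=5n-4p-7$. If it is false, both leaves and at least $p$ locks are alone in every ideal partition, so $W^\circ\le5n-4p-8$.

Without Pareto optimality, every requirement can be checked in polynomial time. Without individual stability, any core stable partition of sufficient welfare is a certificate, since Pareto improvements preserve both properties. For $d=2$, any partition of sufficient welfare is a certificate, by Theorem~\ref{thm:upper}(c). For $k\le2$, Pareto optimality of $\pi$ can be checked by weighted matching \cite{edmonds}: maximize welfare over the partitions that use only coalitions $S$ with $U(S)\ge u_i(\pi)$ for all $i\in S$.
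\end{proof}

If $\pi$ is core stable, every listed coalition $S$ has a member $i$ with $u_i(\pi)\ge U(S)$. Summing over the coalitions of any partition $\pi'$ gives $W(\pi')\le kW(\pi)$; compare the price of anarchy bound in \cite{ck}. Thus every ideal partition is within a factor $k\le n$ of the best one. The next theorem shows that a SAT solver cannot improve much on this, unless $\PNP=\Sig$.

\begin{theorem}\label{thm:gap}
Fix $\varepsilon\in(0,1)$. For every fixed $k\ge3$, approximating $W^\circ$ within a factor $k-1-\varepsilon$ is $\Sig$-hard. For unbounded coalition sizes, the factor $n^{1-\varepsilon}$ is $\Sig$-hard, even for $d=3$.
\end{theorem}

\begin{proof}
Let $n_0$ be the number of agents outside the tree. By padding the circuit, we may assume that $n_0$ is large. The tree has $L=(k-1)^h$ leaves and $I=(L-1)/(k-2)$ inner nodes. Take $\lambda=n^2$. By Lemma~\ref{lem:select},
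\begin{align*}
W^\circ&\ge(L+I)(\lambda-h)\ge(1-1/n)(L+I)\lambda &&\text{if the sentence is true,}\\
W^\circ&\le(I+n_0)\lambda+L\le(I+n_0+1)\lambda &&\text{if it is false.}
\end{align*}
For fixed $k$, take the least odd $h$ with $I\ge n_0^2$. The instance has polynomial size. Since $L+I=(k-1)I+1$, the ratio of the two bounds tends to $k-1$.

For unbounded sizes, take $h=1$ and $k-1=n_0^c$ for a fixed integer $c>1/\varepsilon$. The utilities are $1$, $\lambda-1$ and $\lambda$, and the ratio is $\Omega(n^{1-1/c})$.
\end{proof}

\section{Coalitions of Size at Most Two}

For $k=2$, an ideal partition can be found in polynomial time \cite{ck}. We show that maximizing $\Phi$ also gives a welfare guarantee. The proof excludes short augmenting paths, as is done in $3/2$-approximations for the largest stable matching with ties \cite{mcdermid}. Here we exclude them at every utility threshold at once.

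\begin{theorem}\label{thm:pairs}
If $k=2$, one can find in polynomial time an ideal partition $\pi$ such that $W(\pi^*)\le\frac32W(\pi)$ for every core stable partition $\pi^*$.
\end{theorem}

\begin{proof}
Let $\pi$ maximize $\Phi$. It is ideal by Theorem~\ref{thm:upper}(b). Finding it means maximizing welfare for the utilities $\omega(U(S))$, which have $O(d)$ bits. For $k=2$ this is a weighted matching problem \cite{ck,edmonds}.

Fix $\tau>0$. Let $X$ and $X^*$ be the sets of agents with utility at least $\tau$ in $\pi$ and in $\pi^*$, respectively. Let $a\in X^*\setminus X$. The coalition $\pi^*(a)$ does not block $\pi$, so it is a pair $\{a,b\}$ with $b\in X$. Agent $b$ is not alone in $\pi$, since otherwise $a$ could join her. Hence $\pi(b)$ is a pair $\{b,c\}\subseteq X$. We assign this pair to $a$.

Suppose that $\{b,c\}$ is also assigned to another agent $a'$. Then $\{a',c\}\in\pi^*$. Since $\{b,c\}$ does not block $\pi^*$, we may assume by symmetry that $U(\{a,b\})\ge U(\{b,c\})$. Starting from $\pi$, form $\{a,b\}$ and $\{a',c\}$, and leave any abandoned agents alone. Then $\Phi$ increases by at least
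\[
2\big[\omega(U(\{a,b\}))-\omega(U(\{b,c\}))\big]+2\big[\omega(U(\{a',c\}))-\omega(u_a(\pi))-\omega(u_{a'}(\pi))\big].
\]
The first bracket is nonnegative. The second is positive by \eqref{eq:weights}, since $U(\{a',c\})\ge\tau$ while $a,a'\notin X$. This contradicts the choice of $\pi$.

So distinct agents are assigned distinct pairs, and $|X^*|\le\frac32|X|$. Integrating over $\tau$ proves the theorem.
\end{proof}

When all singletons have utility $0$, the core stable partitions are the greedy matchings studied in \cite{dms}. The instances in the next proof are of this kind. We state the Unique Games Conjecture as a hypothesis, although a proof of it has recently been announced \cite{ugt}.

\begin{theorem}\label{thm:ugc}
Assume the Unique Games Conjecture, and let $k=2$. It is $\NP$-hard to approximate $W^\circ$ within any constant factor less than $3/2$. The same holds for the highest welfare of a core stable partition.
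\end{theorem}

\begin{proof}
As is common for stable matchings with ties \cite{manlove}, we reduce from minimum maximal matching. Dudycz, Lewandowski and Marcinkowski \cite[Section 5.1]{dlm} proved the following under the conjecture. For every $\varepsilon>0$, it is $\NP$-hard to distinguish graphs $(V,E)$ that have a maximal matching of size less than $(\frac14+\varepsilon)|V|$ from graphs in which every vertex cover has size at least $(1-\varepsilon)|V|$.

Create two agents $v$ and $v'$ for each vertex $v$. List the edges of the graph with utility $1+\varepsilon$, the pairs $\{v,v'\}$ with utility $1$, and the singletons with utility $0$. Any other pair can be given utility $0$ and treated as two singletons.

The core stable partitions are exactly those obtained by choosing a maximal matching $M$, pairing each unmatched vertex $v$ with $v'$, and leaving the remaining agents alone. The welfare of such a partition is $2|V|-2(1-\varepsilon)|M|$.

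Each of these partitions is ideal. An individual deviation would strictly benefit both members of the new pair, so that pair would block. A partition in which nobody is worse off must keep every chosen pair $\{v,v'\}$, and must keep every matched vertex on an edge of the graph. So nobody is better off in it.

In the first case, some such partition has welfare at least $(\frac32-2\varepsilon)|V|$. In the second case, every maximal matching has size at least $(1-\varepsilon)|V|/2$, so the welfare is at most $(1+2\varepsilon)|V|$.
\end{proof}

\section{Conclusion}

For HGCRP instances given as lists, core stability can be added to Pareto optimality at no computational cost. Individual stability raises the search problem from logarithmically many SAT calls to $\FPNP$-completeness, and raises the welfare problem from $\NP$ to $\Sig$-completeness.

Both effects come from agents who can join a coalition without changing its utility. If no two listed coalitions $S$ and $S\cup\{i\}$ have the same utility, then every individual deviation produces a blocking coalition. In that case core stability implies individual stability, and $O(\log m)$ calls suffice to find an ideal partition.

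Two gaps remain. We determined the number of calls per utility value only up to an additive constant. For fixed $k\ge3$, and assuming $\PNP\ne\Sig$, the best welfare guarantee attainable with a SAT solver lies between $k-1$ and $k$, and we do not know its exact value.

\end{document}
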